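# Faster Exact Algorithms for the Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the knapsack problem with setups, for which the standard dynamic program takes $O(nC)$ time with $n$ items and capacity $C$. Let $T\ge C$ be the total weight of items and setups, let $w$ be the largest item weight, and put $N=\min\{\sqrt{wT},T^{2/3}\}$. We give a randomized algorithm that, with high probability, solves the problem for all capacities up to $C$ in $\tilde O(N(C+N))$ time. This is at most $\tilde O(T^{5/3})$. The main tool is a data structure that inserts any number of classes of weight at most $L$ into a dynamic programming table, using $\tilde O(L)$ operations per entry after preprocessing. The algorithm extends to nested setups, precedences and incompatibilities along a given forest of fixed height. We also give two deterministic reductions. For each fixed $q$, an instance with $m$ classes reduces to at most $m^q$ ordinary knapsack tables plus $O(m^{q+2}C^{1+1/q})$ operations. With many classes, instances with item weights $O(\sqrt n)$ already encode $(\max,+)$-convolutions of length $\Theta(n)$.

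**Keywords:** Knapsack Problems, Setups, Dynamic Programming, Randomized Algorithms, $(\max,+)$-Convolution.

## 1. Introduction

In the *Knapsack Problem* (KP), each of $n$ items has a profit $p_j$ and a weight $w_j$, and one looks for a most profitable subset of weight at most $C$. In the *Knapsack Problem with Setups* (KPS), the items are divided into $m$ nonempty classes $K_1,\dots,K_m$. Using class $i$ costs $f_i$ and occupies $s_i$ units of capacity:

$$\max\Big\{\sum_j p_jx_j-\sum_i f_iy_i:\ \sum_j w_jx_j+\sum_i s_iy_i\le C,\quad x_j\le y_i\ (j\in K_i),\quad x,y\text{ binary}\Big\}.\tag{1}$$

All data are nonnegative integers, and item weights are positive. We write $w=\max_j w_j$ and $T=\sum_jw_j+\sum_is_i$, and assume $1\le C\le T$.

Branch-and-bound algorithms were given in [1], for the case without setup capacities, and in [19]. An approach based on a sequence of integer programs appears in [9]. Dynamic programs with running time $O(nC)$ were developed in [7, 17]. Furini, Monaci and Traversi [11] run such a dynamic program in parallel with algorithms that branch on the classes and call a KP solver. In their experiments, the former slows down with the number of items and the latter with the number of classes. They also propose studying setups together with precedences and incompatibilities.

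Much more is known about KP. It can be solved in $\tilde O(n+w^2)$ time [6, 13]. Truly subquadratic algorithms for $(\max,+)$-convolution of polynomially bounded integers are now available [2]. Zhou [21], using an algorithm of Liu with exponent $1.834$, solves KP in $\tilde O(n+w^{1.834+\varepsilon})$ time for such data.

Some of these tools apply to KPS. Grouping the items of each class by weight, as in [3], gives $\tilde O(n+mwC)$ time, which helps when classes are few. Merging tables by fast convolution gives $\tilde O(T^{1.834})$ time for polynomially bounded data. One may also regard KPS as a Multiple-Choice Knapsack Problem (MCKP), as in model M3 of [11]. For $k$ explicitly given classes with weights at most $L$, Vaughn [18], building on [16], treats one capacity in $\tilde O(L^2\min\{k,L\})$ time beyond reading the input. Zhou [20] treats all capacities in $\tilde O(kL^2\sqrt{\min\{k,L\}})$ time.

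**Paper Contributions.** Our main result (Theorem 4) is a randomized algorithm that solves KPS for all capacities up to $C$, with high probability, in time

$$\tilde O\big(N(C+N)\big),\qquad N=\min\{\sqrt{wT},\,T^{2/3}\}.$$

For $C\ge N$, it replaces the factor $n$ of the standard dynamic program by $N$, up to logarithms, whatever the number of classes. If the setup capacities total $O(nw)$, then $N=O(w\sqrt n)$. The time never exceeds $\tilde O(T^{5/3})$, whereas $nC$ can be of order $T^2$. To the best of our knowledge, this is the best bound for KPS in terms of $T$. It does not use fast convolution.

The algorithm rests on Theorem 1: after preprocessing, any number of classes of weight at most $L$ can be inserted into an arbitrary table in $\tilde O(L)$ time per entry. That theorem also solves MCKP for all capacities in randomized $\tilde O(kL^2)$ time, removing the square-root factor in [20].

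We obtain three further results.

- For setups, precedences and incompatibilities arranged along a given forest of fixed height $d$, the same bound holds with $N=T^{d/(d+1)}$, where each variable contributes at least $1$ to $T$ (Theorem 3).
- When $m=C^{o(1)}$, solving KPS for all capacities is essentially no harder than solving KP for all capacities (Theorem 5). The $2^m$ subsets of classes are replaced by the subsets of a fixed size.
- With many classes, KPS with $w=O(\sqrt n)$ is at least as hard as testing an upper bound on a convolution of length $\Theta(n)$ (Theorem 6). Without setups, such instances take $\tilde O(n)$ time [6, 13].

Several ingredients are borrowed. Ties are broken by the isolation lemma [15]. Our sampling estimate is of the kind used for $\varepsilon$-nets [12], and the random buckets of Section 3.2 follow [5, 8]. Letting a stored witness restrict the transitions of a dynamic program is related to witness propagation [10, 13]. The counting argument in Section 5 is modeled on Littlestone's mistake trees [14].

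We count arithmetic operations and comparisons. Our algorithms use integers with $O(\log T)$ more bits than the input numbers. In our bounds, $\tilde O$ hides powers of $\log T$. *With high probability* means with failure probability at most $T^{-c}$, for any prescribed constant $c$; we assume $T\ge2$.

Section 2 introduces the general model, Section 3 the data structure, and Section 4 the exact algorithm. Section 5 treats instances with few classes, Section 6 constructs hard instances, and Section 7 lists what remains open.

## 2. A general model for KPS

### 2.1. The forest model

Consider a rooted forest. Roots have level $1$, and the *height* is the largest level. Each node $v$ has a binary variable $x_v$, an integer weight $w_v\ge0$, and a table $\varphi_v$. The table assigns a value in $\mathbb Z\cup\{-\infty\}$ to every assignment of the variables of $v$ and its ancestors.

The *size* of the instance is $\sum_v\max\{1,w_v\}$. Its *profile* is the sequence

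$$g(t)=\max\Big\{\sum_v\varphi_v(x):\ \sum_vw_vx_v=t\Big\},\qquad t=0,1,\dots,\tag{2}$$

where $\max\emptyset=-\infty$. Prefix maxima of $g$ give the optimal values under a capacity constraint.

KPS has height $2$. Class $i$ is a root with weight $s_i$ and value $-f_iy_i$. Its children are its items. Item $j$ has value $p_jx_j$ if $x_j\le y_i$, and $-\infty$ otherwise. The size lies between $T$ and $T+m\le2T$.

Additional levels describe families and subfamilies with their own setups. The tables also express any precedence, incompatibility or joint profit between a node and its ancestors.

### 2.2. Updaters

Sequences are indexed by nonnegative integers and equal $-\infty$ where unspecified. Their *product* is the $(\max,+)$-convolution

$$(A\otimes g)(t)=\max_{0\le a\le t}\{A(t-a)+g(a)\}.$$

The empty product is $e=(0,-\infty,-\infty,\dots)$. The profile of a forest is the product of the profiles of its trees.

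**Definition 1.** *A $C$-updater of rate $r\ge1$ for $g$ is a data structure with a deterministic procedure that, given any $M\le C$ and any array $A(0),\dots,A(M)$, returns $(A\otimes g)(0),\dots,(A\otimes g)(M)$ in $O(r(M+1))$ time.*

Our constructions are randomized. Once a construction has succeeded, the updater is correct for every array.

**Observation 1.** *Suppose that $g$ and $g'$ have $C$-updaters of rates $r$ and $r'$. Then:*

1. *$g(0),\dots,g(C)$ can be computed in $O(r(C+1))$ time;*
2. *$g\otimes g'$ has a $C$-updater of rate $r+r'$;*
3. *for $\alpha,\alpha'\in\mathbb Z\cup\{-\infty\}$ and an integer $s\ge0$, the sequence $t\mapsto\max\{\alpha+g(t),\,\alpha'+g'(t-s)\}$ has a $C$-updater of rate $r+r'+1$.*

*Proof.* For the first claim, apply the updater to $e$. For the second, apply the two updaters in succession. For the third, apply them separately, shift the second result, add the constants and take entrywise maxima. □

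## 3. Efficient insertion of many light classes

Inserting $k$ sequences on $\{0,\dots,L\}$ costs $O(kL)$ per entry, whether they are inserted one at a time or as one explicit product. In this section we remove the factor $k$.

### 3.1. An updater for a product

The idea is that two optimal solutions which agree on a random half of the classes can differ in only a few of the others. The weight assigned to that half therefore determines the weight of the other half up to $\tilde O(L)$.

**Theorem 1.** *Let $h_1,\dots,h_k$ be explicit sequences on $\{0,\dots,L\}$, and let $L,\lambda\ge1$ be integers. In $O(kL^2\lambda^3)$ time one can build a structure that, except with probability at most*

$$(\lambda+5)(kL+1)^3\,2^{-\lambda},$$

*is a $C$-updater of rate $O(L\lambda^2)$ for $h_1\otimes\dots\otimes h_k$, simultaneously for every $C$.*

*Proof.* Put $U=kL+1$ and $\Gamma=k2^\lambda+1$.

*Random choices.* Replace each finite value $h_j(a)$ by $\Gamma h_j(a)+\xi_{j,a}$, where the $\xi_{j,a}$ are independent and uniform in $\{1,\dots,2^\lambda\}$. The total perturbation of a solution is less than $\Gamma$. It therefore suffices to build an updater for the perturbed product: apply it to $\Gamma A$, divide by $\Gamma$ and round down. From now on, $h_j$ denotes the perturbed sequence.

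Independently, give each index $j$ a uniform string of $\lambda$ bits. These strings define a binary tree of sets with root $\{1,\dots,k\}$. A set $P$ at depth $\ell<\lambda$ with $|P|\ge2$ is split into $P_0$ and $P_1$ according to bit $\ell+1$. Either part may be empty.

Let $H_P=\bigotimes_{j\in P}h_j$. When $H_P(t)$ is finite, let $z^P(t)$ be the lexicographically first maximizer of $\sum_{j\in P}h_j(z_j)$ subject to $\sum_{j\in P}z_j=t$. We need three events.

- **(a)** All strings are distinct, so each leaf contains at most one index.
- **(b)** For every set $P$ of the tree and every finite $H_P(t)$, the maximizer is unique.
- **(c)** For every split set $P$, any two vectors $z^P(t)$, $z^P(t')$ that agree on $P_0$ differ in fewer than $\lambda$ coordinates.

Event (a) fails with probability at most $k^22^{-\lambda}$.

For (b), we use the isolation lemma [15]. If the elements of an $s$-element set receive independent uniform weights in $\{1,\dots,R\}$, then any fixed nonempty family of subsets has a unique heaviest member with probability at least $1-s/R$. Condition on the strings. Apply the lemma to the unperturbed maximizers for $(P,t)$, viewed as sets of pairs $(j,z_j)$. Here $s\le k(L+1)\le2U$. There are at most $2k$ distinct nonempty sets $P$ and at most $U$ values of $t$. Hence (b) fails with probability at most $4U^32^{-\lambda}$.

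For (c), fix a depth $\ell$ and condition on the perturbations and on the first $\ell$ bits of all strings. This fixes the sets at depth $\ell$ and their vectors $z^P(t)$. Two vectors that differ in at least $\lambda$ coordinates agree on $P_0$ only if all those coordinates receive next bit $1$. This has probability at most $2^{-\lambda}$. A union bound over depths, sets and pairs gives $\lambda kU^22^{-\lambda}$.

These estimates sum to at most the stated probability. Assume from now on that (a)–(c) hold.

*Short lists.* For each split set $P$, define

$$\Lambda_P(a)=\{b:\ H_{P_0}(a)+H_{P_1}(b)=H_P(a+b)>-\infty\}.\tag{3}$$

If $b\in\Lambda_P(a)$, then by (b) the vector $z^P(a+b)$ consists of $z^{P_0}(a)$ and $z^{P_1}(b)$. Thus, for $b,b'\in\Lambda_P(a)$, the vectors $z^P(a+b)$ and $z^P(a+b')$ agree on $P_0$. By (c), $|b-b'|<\lambda L$. Consequently

$$|\Lambda_P(a)|\le\lambda L.\tag{4}$$

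*The procedure.* Suppose that the sequences $H$ and the lists are available for $P$ and its descendants. The procedure of Figure 1 returns an array $A''$ and labels $\mu''$.

> **Algorithm** *Update*$(P,A)$, for an array $A$ on $\{0,\dots,M\}$:
>
> 1. If $|P|\le1$, compute $A\otimes H_P$ directly. Return it, with a maximizing index of $H_P$ as the label of each finite entry.
> 2. Set $(A',\mu'):=$ *Update*$(P_0,A)$, and set all entries of $A''$ to $-\infty$.
> 3. For each $u$ with $A'(u)$ finite, and each $b\in\Lambda_P(\mu'(u))$ with $u+b\le M$: if $A'(u)+H_{P_1}(b)>A''(u+b)$, store this value in $A''(u+b)$ and set $\mu''(u+b):=\mu'(u)+b$.
> 4. Return $(A'',\mu'')$.

Figure 1: Insertion of a product into an arbitrary array.

We show by induction that $A''=A\otimes H_P$ on $\{0,\dots,M\}$, and that each finite entry satisfies

$$A''(t)=A(t-\mu''(t))+H_P(\mu''(t)).\tag{5}$$

This is clear in Step 1. In Step 3, write $a=\mu'(u)$. By induction and (3), the proposed value equals $A(u-a)+H_P(a+b)$. This proves (5) and $A''\le A\otimes H_P$.

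Conversely, suppose that $V=(A\otimes H_P)(t)$ is finite. Since $A\otimes H_P=A'\otimes H_{P_1}$, there are $u,b$ with $u+b=t$ and $V=A'(u)+H_{P_1}(b)$. For the stored label $a=\mu'(u)$,

$$V=A(u-a)+H_{P_0}(a)+H_{P_1}(b)\le A(u-a)+H_P(a+b)\le V.$$

Equality holds throughout. Hence $b\in\Lambda_P(a)$, and Step 3 proposes $V$. This argument applies to whichever label was stored, so ties involving $A$ cause no difficulty.

The procedure makes only one recursive call. Its depth is at most $\lambda+1$, and by (4) each level costs $O(\lambda L)$ per entry. The rate is $O(L\lambda^2)$.

*Construction.* Process the tree from the leaves upward. At a split set $P$, pad $H_{P_0}$ to the range $\{0,\dots,|P|L\}$ and call *Update*$(P_1,H_{P_0})$. This call uses only data already constructed. It returns $H_P$ and, for each finite $H_P(t)$, a label $b$ with

$$H_P(t)=H_{P_0}(t-b)+H_{P_1}(b).$$

By (b), this split is unique. Inserting $b$ into $\Lambda_P(t-b)$, for every such $t$, produces exactly the lists (3).

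The work at $P$ is $O(|P|L^2\lambda^2)$. The sets at one depth are disjoint, so the total is $O(kL^2\lambda^3)$. We abort if (a) or (4) is violated, so the time bound holds for all random choices. □

Taking $\lambda=\Theta(\log(kL+1))$, the sequence at the root gives the MCKP bound announced in the introduction.

### 3.2. Reducing the preprocessing time

If $kL$ is much larger than $C$, the construction above computes more than is needed. When the individual sequences have fast updaters, we first combine them into about $C/L$ short sequences.

**Theorem 2.** *Let $C,L,\lambda\ge1$ be integers and put $C'=\min\{C,\lambda L\}$. Let $g_1,\dots,g_k$ be sequences on $\{0,\dots,L\}$, given by $C'$-updaters of rates $r_1,\dots,r_k$. A $C$-updater of rate $O(L\lambda^3)$ for their product can be built in time*

$$O\Big(\lambda L\sum_jr_j+\lambda^5L(C+L)\Big),$$

*with failure probability $O(\lambda^4(C+L)^32^{-\lambda})$.*

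*Proof.* Assign each index independently and uniformly to one of $\beta=\lfloor C/L\rfloor+1$ buckets. By Observation 1, compute the product of each bucket on $\{0,\dots,C'\}$. Set its other entries to $-\infty$. Apply Theorem 1 to these $\beta$ sequences, with $\lambda L$ in place of $L$. Since $\beta L\le C+L$, the time and rate are as stated.

It remains to check that truncation does not change the product on $\{0,\dots,C\}$. It cannot increase an entry. For each finite entry $t\le C$ of the original product, fix a maximizer $z$ independently of the buckets.

Fix a bucket. Let $X_j=z_j/L$ if $j$ belongs to it, and $X_j=0$ otherwise. These variables are independent, lie in $[0,1]$, and satisfy $\sum_j\mathbb EX_j=t/(\beta L)\le1$. Since $2^y\le1+y$ on $[0,1]$,

$$\mathbb E\,2^{\sum_jX_j}\le\prod_j(1+\mathbb EX_j)<3.$$

By Markov's inequality, the weight of $z$ in this bucket exceeds $\lambda L$ with probability at most $3\cdot2^{-\lambda}$. That weight never exceeds $C$. Thus, except with probability $3(C+1)^22^{-\lambda}$, all the fixed maximizers survive truncation in all buckets. Adding the failure probability from Theorem 1 completes the proof. □

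## 4. Exact solution of KPS

The algorithm combines light trees by Theorem 2. Heavy trees are few, and each is handled by trying both values of its root. We first analyze this scheme in the forest model.

### 4.1. Forests of fixed height

**Theorem 3.** *Fix $d\ge1$. Consider a forest instance of height at most $d$ and size $T$, and let $1\le C\le T$. Suppose that the nodes at level $d$ have weight at most $w$, where $1\le w\le T$, and put*

$$N=(wT^{d-1})^{1/d}.$$

*With high probability, a $C$-updater of rate $\tilde O(N)$ for the profile can be built in $\tilde O(T+N(C+N))$ time. The entries $0,\dots,C$ of the profile, and a solution attaining any one finite entry, are obtained within the same bound.*

*Without a restriction on the weights, the same conclusions hold with $N=T^{d/(d+1)}$.*

*Proof.* The last statement follows from the first by using $d+1$ and $w=1$, as there are no nodes at level $d+1$.

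Choose $\lambda$ to be a sufficiently large constant multiple of the logarithm of the input size. We use this same $\lambda$ in all recursive calls, and let $\tilde O$ hide its powers. We prove the bounds on construction time and rate by induction on $d$. In recursive calls, $C$ may exceed the size of the subinstance, but it never exceeds the original capacity.

*One tree.* For real $t\ge1$, put $r(t)=1$ if $d=1$, and

$$r(t)=t\min\{1,(w/t)^{1/(d-1)}\}\qquad\text{if }d\ge2.$$

The function $r$ is nondecreasing, $r(t)/t$ is nonincreasing, and $1\le r(t)\le t$. For $d\ge2$, we have $w/N=(N/T)^{d-1}$ and $N\le T$, so

$$r(N)=N^2/T.\tag{6}$$

We claim that, for $1\le C'\le C$, a tree of size $t$ has a $C'$-updater with

$$\text{rate }\tilde O(r(t))\quad\text{and construction time }\tilde O\big(t+r(t)(C'+r(t))\big).\tag{7}$$

For a single node this is immediate, which covers $d=1$. Otherwise, fix the root variable to $0$ or $1$ and substitute it into the tables. The remaining forest has height at most $d-1$ and size $t'\le t$. Its nodes at level $d-1$ have weight at most $\min\{w,t'\}$. The induction hypothesis applies with parameter

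$$\big(\min\{w,t'\}\,(t')^{d-2}\big)^{1/(d-1)}=r(t')\le r(t).$$

Combining the two updaters by part 3 of Observation 1 proves (7).

*Heavy trees.* Call a tree *heavy* if its size exceeds $N$, and *light* otherwise. If $d=1$, then $N=w$ and no tree is heavy. If $d\ge2$, equation (6) shows that the sizes $t_i$ of the heavy trees satisfy

$$\sum_ir(t_i)\le\frac{r(N)}N\sum_it_i\le N.$$

Build a $C$-updater for each heavy tree. By (7), their total rate is $\tilde O(N)$ and their total construction time is $\tilde O(T+NC+N^2)$.

*Light trees.* For each power of two $L<2N$, including $L=1$, group the light trees whose size lies in $(L/2,L]$. Their profiles are supported on $\{0,\dots,L\}$. Build their updaters with $C'=\min\{C,\lambda L\}$, and apply Theorem 2 to each nonempty group.

A tree of size $t$ in this group has $C'\le2\lambda t$. Its construction time in (7), and its contribution to the first term of Theorem 2, are therefore both $\tilde O(t\,r(t))$. Over all light trees, these costs sum to $\tilde O(T\,r(N))$. This is $\tilde O(T)$ for $d=1$, and $\tilde O(N^2)$ for $d\ge2$ by (6).

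The values of $L$ sum to $O(N)$. Thus the remaining construction costs sum to $\tilde O(N(C+N))$, and the rates of the groups sum to $\tilde O(N)$. Applying the updaters of the groups and of the heavy trees in succession completes the induction.

*Probability and recovery.* The forest below any node is processed at most $2^d$ times. Hence the number of applications of Theorem 2, and all their parameters, are polynomial in the input size. Our choice of $\lambda$ makes all of them succeed with high probability.

Observation 1 now gives the profile. To recover a solution, record the maximizing choice whenever an entry is computed, including during preprocessing. At a product structure, the label and the stored splits determine the weight assigned to each bucket. At a tree, the recorded choice determines the root variable. Following these records recursively recovers all variables within the stated time. □

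### 4.2. Consequences

**Theorem 4.** *Let $N=\min\{\sqrt{wT},T^{2/3}\}$. With high probability, the optimal KPS values for all capacities up to $C\le T$, and an optimal solution for any one of them, can be computed in $\tilde O(N(C+N))$ time. In particular:*

1. *the time is at most $\tilde O(T^{5/3})$;*
2. *if $\sum_is_i=O(nw)$, the time is at most $\tilde O(w\sqrt n\,C+nw^2)$.*

*Proof.* The forest of Section 2.1 has height $2$ and size $\Theta(T)$, and its nodes at level $2$ have weight at most $w$. The two statements of Theorem 3 give parameters $O(\sqrt{wT})$ and $O(T^{2/3})$. We use the smaller one. The additive term $T$ is absorbed because $N^2\ge T$. The first special case follows from $C\le T$, and the second from $T=O(nw)$. □

The condition in part 2 holds whenever each setup capacity is at most the total item weight of its class, as in the instances generated in [9, 11].

Theorem 3 also covers side constraints of the kind proposed in [11]. Suppose that the items of each class are arranged in a given forest of fixed height $h$, and that each precedence or incompatibility joins an item to one of its ancestors. Placing the setup above this forest gives an $\tilde O(T^{2-1/(h+2)})$ algorithm.

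With unit weights, Theorem 3 takes $\tilde O(n^{2-1/d})$ time on $n$ nodes. This applies, for example, to edge-weighted minimum bisection when an elimination forest of fixed height $d$ is given.

For polynomially bounded values, the exponent $2-1/(d+1)$ is below the convolution exponent $1.834$ only when $d\le5$. For greater heights and $C$ close to $T$, fast convolution gives the better bound.

## 5. A relevant special case: few classes

Branching on the setup variables may call a KP solver for $2^m$ subsets of classes. We now show that subsets of a fixed size suffice. A *KP table* lists, for each $t\le C$, the largest profit of an item subset of weight exactly $t$. It can be obtained from the usual optimal values for all capacities by adding a large multiple of each weight to the corresponding profit.

**Theorem 5.** *Fix $q\ge1$. The optimal KPS values for all capacities up to $C$ can be computed deterministically from at most $m^q$ KP tables, with $O(m^{q+2}C^{1+1/q})$ operations beyond forming and solving these KP instances. Each instance has capacity $C$ and consists of the items of at most $q$ classes, with their original weights and modified profits.*

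*Proof.* Let $g_i$ be the profile of class $i$, setup included. A *pattern* on a set $Q$ of classes is a vector $(z_i)_{i\in Q}$ with sum at most $C$ and with every $g_i(z_i)$ finite. Compare patterns on $Q$ first by their value $\sum_ig_i(z_i)$ and then lexicographically. A pattern is *best* if it is the largest among the patterns on $Q$ with the same sum.

There are at most $C+1$ best patterns on $Q$. Every restriction of a best pattern is best, since replacing the restriction by a larger one would improve the whole pattern.

*Small patterns.* For each set $Y=\{i_1<\dots<i_k\}$ with $1\le k\le q$, compute the KP table of the items in these classes. In this table, give item $j\in K_{i_h}$ the profit

$$(C+1)^kp_j+(C+1)^{k-h}w_j.$$

Each entry maximizes the original profit and then, lexicographically, the vector of item weights taken from the classes. That vector is given by the last $k$ digits in base $C+1$.

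For $|Q|\le q$, compare the candidates obtained by opening exactly the classes of $Y$, over all $Y\subseteq Q$. Include their setups, and assign weight zero to the other classes. This yields all best patterns on $Q$ and their values. The total time is $O(m^qC)$. If $m\le q$, we are done.

*Good and bad patterns.* Put $D=\lceil m(C+1)^{1/q}\rceil$. Declare all best patterns on $q$ classes *bad*. Proceeding downward, call a best pattern on $Q$, with $|Q|<q$, *bad* if for some $i\notin Q$ it has more than $D$ bad extensions to $Q\cup\{i\}$. Otherwise call it *good*. This classification takes $O(m^qC)$ time, because a best pattern is identified by its set and its sum.

By downward induction, a bad pattern on $Q$ extends to at least $(D+1)^{q-|Q|}$ best patterns on $q$ classes. Indeed, its bad extensions to $Q\cup\{i\}$ differ at coordinate $i$, so their further extensions are distinct. There are at most $m^q(C+1)\le D^q$ best patterns on $q$ classes. Hence the empty pattern is good.

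For a good pattern $\sigma$ on $Q$ and $i\notin Q$, let $E_i(\sigma)$ contain the values of coordinate $i$ in its bad extensions to $Q\cup\{i\}$. By definition, $|E_i(\sigma)|\le D$.

*The dynamic programs.* For each $Q$ with $|Q|<q$, start from the good patterns on $Q$ and add the other classes one at a time. When adding class $i$, extend a stored pattern $z$ only by the values in $E_i(z|_Q)$. For each sum at most $C$, retain the largest pattern generated.

There are $O(m^{q-1})$ runs, each with at most $m$ stages. A stage generates $O(CD)$ candidates, and each takes $O(m)$ time to copy and compare. The total is $O(m^{q+2}C^{1+1/q})$.

Let $z$ be a best pattern on all classes. Choose an inclusion-maximal set $Q$ for which $z|_Q$ is good; one exists because the empty pattern is good. For every $i\notin Q$, the restriction $z|_{Q\cup\{i\}}$ is best and, by maximality, bad. Therefore $z_i\in E_i(z|_Q)$.

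In the run for $Q$, each successive restriction of $z$ is thus generated, and it is retained because it is best. All generated patterns are feasible. Taking the maximum over the runs, and then prefix maxima, proves the theorem. □

If $m=C^{o(1)}$, then for every fixed $\varepsilon>0$ this reduction uses $C^{o(1)}$ KP tables and $O(C^{1+\varepsilon})$ further operations. No bound on the item weights or setups is needed.

## 6. Hard instances with small item weights

We now show that an instance with parameter $N$ can contain arbitrary sequences of length $\Omega(N)$. Convolution hardness for selecting a subtree of an unrestricted tree is known [4, 8]. The construction below has fixed height.

A *nested setup instance* is a forest instance in which a node may be selected only together with its parent. Leaves are items with positive weights and profits. Internal nodes are setups with nonnegative costs. For height $2$, our construction gives a KPS instance.

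**Theorem 6.** *Fix $d\ge2$. Let $1\le\omega\le B$ be integers, put $K=\omega B^{d-1}$, and let $\alpha_1,\alpha_2,\alpha_3:\{0,\dots,K-1\}\to\{0,\dots,W\}$. In $O(B^d)$ time one can construct a nested setup instance of height $d$, and integers $\Omega_0,\Omega_3$, such that:*

1. *there are $O(B^d)$ items, each of weight at most $8\omega$; all setup capacities are zero; and the size is $O(\omega B^d)$;*
2. *all numbers are polynomially bounded in $B$ and $W$;*
3. *for $0\le t\le3K-3$, the optimal value at capacity $8t+7$ is*

$$(\alpha_1\otimes\alpha_2\otimes\alpha_3)(t)+\Omega_3(8t+7)-\Omega_0.$$

*Proof.* We first use an exact-weight constraint and allow weights on the setups. Both features are then removed.

*Three paths.* Build three forests, indexed by $r=1,2,3$. Each has $B$ roots. Nodes at levels $1,\dots,d-2$ have $B$ children, and nodes at level $d-1$ have $\omega$ leaves as children. Number the roots of each forest, and each set of siblings, from zero.

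An internal node with number $u$ at level $\ell$ has weight $8u\omega B^{d-1-\ell}$. A leaf with number $v$ in forest $r$ has weight $8v+2^{r-1}$. By mixed-radix expansion, the root-to-leaf paths of forest $r$ have weights $8i+2^{r-1}$, once for each $0\le i<K$.

Put

$$\Omega_1=3W+1,\qquad\Omega_2=3d\,\Omega_1,\qquad\Omega_0=3\Omega_2+3(d-1)\Omega_1.$$

Give each internal node value $-\Omega_1$. Give the leaf of path $i$ in forest $r$ value $\alpha_r(i)-\Omega_2$. All these values are negative.

Three paths, one from each forest, with $i_1+i_2+i_3=t$ have weight $8t+7$ and value

$$\alpha_1(i_1)+\alpha_2(i_2)+\alpha_3(i_3)-\Omega_0\ge-\Omega_0.$$

Such a selection exists for every $t$ in the stated range. We show that every other selection of this weight is worse.

Internal weights are multiples of $8$, and leaf weights are congruent to $1$, $2$ or $4$. Residue $7$ therefore requires at least three leaves. If there are exactly three, one lies in each forest.

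A selection with four or more leaves has value at most $4(W-\Omega_2)<-\Omega_0$. A selection with three leaves and an internal node outside their paths has value at most $3W-\Omega_0-\Omega_1<-\Omega_0$. Hence the exact-weight optimum is $(\alpha_1\otimes\alpha_2\otimes\alpha_3)(t)-\Omega_0$.

*The capacity constraint.* Put $\Omega_3=\Omega_0+1$, and add $\Omega_3$ times its weight to the value of every node. A selection of weight less than $c=8t+7$ now has value at most $\Omega_3(c-1)<\Omega_3c-\Omega_0$. The optimum at capacity $c$ is therefore the one in part 3. All leaves now have positive profit.

*Removing setup capacities.* Let $S$ be the total weight and put $\Omega_4=\Omega_3S$. The weight of an internal node has the form $a=8\omega k$ for an integer $k\ge0$. Set this weight to zero and attach $k$ new items, each with weight $8\omega$ and profit $\Omega_4$. Give the node the setup cost

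$$k\Omega_4-\Omega_3a+\Omega_1>0.$$

Selecting the node with all its new items reproduces its previous weight and value. Each omitted new item of a selected node loses $\Omega_4$. Every nonempty selection previously had value less than $\Omega_4$, so a selection with such an omission is worse than the empty one. The optimal values are unchanged.

*Size.* Each internal level $\ell$ has $3B^\ell$ nodes, each receiving fewer than $B^{d-\ell}$ new items. There are also $3K\le3B^d$ original leaves. This proves part 1 and the construction time. Part 2 follows from the definitions. □

For these instances, the parameter $N$ of Theorem 3 is $O(K)$, and so are the capacities.

Knowing the optimal values for all capacities gives a full convolution. If $\alpha_1$ and $\alpha_2$ have entries at most $W_0$, choose $\alpha_3(0)=2W_0+1$ and let its other entries be zero. For $t\le2K-2$, the triple product then equals $(\alpha_1\otimes\alpha_2)(t)+2W_0+1$.

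A single capacity suffices for the upper-bound test of [8], which asks whether $\alpha_1(i)+\alpha_2(j)\le\gamma(i+j)$ whenever $i+j<K$. With all entries in $[0,W]$, set $\alpha_3(K-1-k)=W-\gamma(k)$. The answer is yes exactly when the triple product at $K-1$ is at most $W$.

For $d=2$ and $\omega=B$, the instance has $n=\Theta(K)$ items, item weights $O(\sqrt n)$ and capacity $O(n)$. An $\tilde O(n+w^2)$ algorithm for KPS, like those known for KP, would thus perform this test in near-linear time.

The same is true under the assumption studied in [11] that each class fits entirely in the knapsack. Every class above has weight at most $16K$. Add a class without setup, consisting of $2B$ items of weight $8\omega$, each more profitable than all previous items together. Then increase the capacity by $16K$. Every class now fits, and every optimal solution takes all the added items.

## 7. Conclusions

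For $C\ge N$, the factor $n$ in the dynamic program for KPS can be replaced by $N=\min\{\sqrt{wT},T^{2/3}\}$, at the price of randomization and logarithmic factors. The method extends to constraints along forests of fixed height. With few classes, KPS reduces to a small number of KP tables. With many classes, it encodes convolutions far longer than its largest item weight. These results concern worst-case running time, and the algorithms have not been tested computationally.

**Future lines of research.** The exact exponent of KPS in $T$ remains open. If $\rho$ is the optimal exponent of $(\max,+)$-convolution, Theorems 4 and 6 place the exponent for all capacities between $2\rho/3$ and $5/3$. For $C=O(N)$, our bound equals the cost of an elementary convolution of length $N$, up to logarithms. We do not know whether it can be lowered to that of the fastest convolution algorithm, plus the input size. It also remains open whether Theorem 1 can be made deterministic.
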